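\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\tr}{^{\top}}
\newcommand{\convp}{\stackrel{p}{\rightarrow}}
\newcommand{\convd}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{On a short derivation of the properties of\\ the conditional logistic estimator\\ in two-arm studies with non-compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bartolucci's results on conditional logistic estimation from before--after binary outcomes with non-compliance are derived from a single identity: the observable odds of a discordant pair are a conditional mean of the subject-specific odds ratio. The identity gives the conditional distribution of the responses in closed form in both arms. It shows which causal parameters this distribution determines, and why the corrected two-step estimator is consistent when the control acts equally on compliers and never-takers. The first-order correction follows without differentiating a latent-variable integral, and its error is at most one eighth of the squared differential effect of the control. Missing responses need no separate calculation. An elementary proof of asymptotic normality and of the sandwich formula is included.
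\end{abstract}

\section{Introduction}

When a binary response is recorded twice on each subject, conditioning on the sum of the two records removes a subject-specific intercept from a logistic model \cite{Cox}. Non-compliance complicates this device. If the treatment is available only to those assigned to it, then the control arm is a mixture of {\em compliers} and {\em never-takers} \cite{AIR}, and the two groups may react differently to the control.

This problem was studied by Bartolucci \cite{B07}. His main result is not set out as a numbered theorem; it is stated in Sections 3, 4.2.1 and 5 of his paper and has four parts. First, conditional logistic regression consistently estimates the effects $\alpha$ of the treatment on compliers and of the control on never-takers, but does not identify the differential effect $\beta$ of the control. Second, the conditional logit in the control arm has an explicit first-order expansion in $\beta$. Third, a two-step estimator based on this expansion is asymptotically normal around a pseudo-true value, which is the true value when $\beta=0$, whatever the working model for compliance. Fourth, these conclusions persist with missing responses.

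The derivation in \cite{B07} writes the joint distribution of the observable variables as an integral over the latent ones, expands the logarithms of two such integrals, and recombines the derivatives. The calculation is then repeated for missing responses, and the limit theory is taken from \cite{White,NM}. The extension to non-compliance in both arms in \cite{BF}, which uses a different second step, also starts from the joint distribution and relies on \cite{White}. We know of no shorter treatment.

The aim of this paper is to replace these calculations by one conditional expectation, equation (\ref{key}) below. The first part of the result and the consistency at $\beta=0$ are read from it. The expansion follows from the Lipschitz continuity of the logistic function, now with a bound on the error. Missing responses contribute a factor which cancels. Two statements of \cite{B07} need qualification, as explained at the end of Sections \ref{sec:cond} and \ref{sec:miss}. All such comments refer to the arXiv version.

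The ingredients are classical. The cancellation of the intercept is that of \cite{Cox}. Equation (\ref{key}) is a matched-pair form of the known fact that, under heterogeneity, the Mantel--Haenszel estimator converges to a weighted average of stratum-specific effects; see \cite{NN}. The constant $1/8$ arises as in Hoeffding's lemma \cite{Hoeffding}. The limit theory in the Appendix is the usual inverse-function argument \cite{Foutz,ST}; it is not new and is included so that nothing is left to a citation.

Section \ref{sec:model} recalls the model and Section \ref{sec:cond} derives the conditional distribution of the responses. The two-step estimator is treated in Section \ref{sec:corr} and missing responses in Section \ref{sec:miss}. Section \ref{sec:disc} concludes.

\section{The causal model}\label{sec:model}

For each subject we observe a vector of covariates $V$, binary responses $Y_1$ and $Y_2$ (before and after), the assigned arm $Z$ and the treatment received $X$. For $Z$ and $X$, the value 1 denotes treatment and 0 control. There are two latent variables: $U$, which is arbitrary, and $C$, equal to 1 for compliers and to 0 for never-takers. Write $\sigma(r)=1/(1+e^{-r})$ and $\lambda=\logit p(Y_1=1|U,V)$, which is taken to be finite. The assumptions of \cite{B07} are:
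\begin{itemize}
\item[A1:] $C\ind Y_1|(U,V)$;
\item[A2:] $Z\ind(U,Y_1,C)|V$;
\item[A3:] $X=CZ$;
\item[A4:] $Y_2\ind(Y_1,Z)|(U,V,C,X)$;
\item[A5:] $\logit p(Y_2=1|U,V,C,X)=\lambda+t$, where, for known vector functions $a$ and $b$,
\[
t=a(V,X)\tr\alpha+C(1-X)s(V),\qquad s(v)=b(v)\tr\beta .
\]
\end{itemize}
The causal effect on compliers is $\delta(v)=[a(v,1)-a(v,0)]\tr\alpha-s(v)$. We assume throughout that $p(Z=1|v)$ and $\pi(v)=p(C=1|v)$ lie in $(0,1)$. This is the positivity condition of \cite{B07}: given $V$, every observable configuration allowed by A3 has positive probability. Statements about functions of $v$ hold for almost every $v$.

Let $S=(U,V,C,Z)$, which determines $X$. By A1 and A2, $p(Y_1=1|S)=\sigma(\lambda)$. By A4 and A5, $Y_2$ is independent of $Y_1$ given $S$, with $p(Y_2=1|S)=\sigma(\lambda+t)$. Hence the indicators $D_y=1\{Y_1=1-y,\,Y_2=y\}$ of the two discordant configurations satisfy
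\begin{equation}\label{cells}
\E(D_1|S)=\sigma(-\lambda)\sigma(\lambda+t),\qquad
\E(D_0|S)=\sigma(\lambda)\sigma(-\lambda-t).
\end{equation}

\section{Behavior of the conditional logistic estimator}\label{sec:cond}

Put $D=D_0+D_1$. The distribution of the responses given their sum and $(V,Z,X)$ is degenerate when $D=0$, and is otherwise described by
\[
L(v,z,x)=\logit p(Y_2=1|v,z,x,D=1).
\]
Since $\sigma(r)=e^r\sigma(-r)$, equation (\ref{cells}) gives
\begin{equation}\label{odds}
\E(D_1|S)=e^t\,\E(D_0|S).
\end{equation}
Averaging given $(V,Z,X)$, and dividing by $\E(D_0|V,Z,X)$, we obtain
\begin{equation}\label{key}
e^{L(V,Z,X)}=\E(e^t\,|\,V,Z,X,D_0=1).
\end{equation}

To state the consequences, let $q(v)=p(C=1|v,Z=0,D_0=1)$. Let $h(v)$ be the value taken by $q(v)$ when $\beta$ is set to 0 and the rest of the model is left unchanged. In the control arm $\E(D_0|S)=\kappa_{Cs}$, where $\kappa_r=\sigma(\lambda)\sigma(-\lambda-a(V,0)\tr\alpha-r)$. So, by A2 and Bayes' rule,
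\begin{equation}\label{bayes}
\frac{q(v)}{1-q(v)}=\frac{\pi(v)}{1-\pi(v)}\,
\frac{\E(\kappa_s|v,C=1)}{\E(\kappa_0|v,C=0)},\qquad
h(v)=\frac{\E(C\kappa_0|v)}{\E(\kappa_0|v)}.
\end{equation}
Thus $h$ is the correction factor in equation (9) of \cite{B07}, and $h=\pi$ if $C\ind U|V$.

\begin{theorem}\label{th1}
Under the assumptions of Section \ref{sec:model}:
\begin{itemize}
\item[(i)] the conditional logits in the two arms are
\[
L(v,1,x)=a(v,x)\tr\alpha,\qquad
L(v,0,0)=a(v,0)\tr\alpha+\log[1-q(v)+q(v)e^{s(v)}];
\]
\item[(ii)] if $\beta\neq0$, then for every $k>1$ there is a model with parameters $(\alpha,k\beta)$ which satisfies the same assumptions and has the same $L$;
\item[(iii)] for every $\beta$,
\[
\big|L(v,0,0)-a(v,0)\tr\alpha-h(v)\,b(v)\tr\beta\big|\leq [b(v)\tr\beta]^2/8.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We drop the argument $v$.

(i) By A3, $C(1-X)$ equals 0 in the treatment arm and $C$ in the control arm. Substitute this into (\ref{key}).

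(ii) By (i), $\beta$ enters $L$ only through $q(e^s-1)$. This product is unchanged if we replace $s$ by $ks$ and, where $s\neq0$, replace $q$ by $q(e^s-1)/(e^{ks}-1)\in(0,1)$. By (\ref{bayes}), any value of $q$ in $(0,1)$ is obtained by a suitable choice of $\pi$, keeping fixed $\lambda$ and the distributions of $V$, of $Z$ given $V$ and of $U$ given $(V,C)$.

(iii) With $\mu=\lambda+a(v,0)\tr\alpha$, the ratio $\kappa_0/\kappa_s=(1+e^{\mu+s})/(1+e^\mu)$ lies between 1 and $e^s$. Hence (\ref{bayes}) gives $\logit h=\logit q+\tau$ for some $\tau$ between 0 and $s$, and
\[
\log(1-q+qe^s)-hs=\int_0^s[\sigma(\logit q+r)-\sigma(\logit q+\tau)]\,dr .
\]
As $\sigma$ is Lipschitz with constant $1/4$, the integral is at most $[\tau^2+(s-\tau)^2]/8\leq s^2/8$ in absolute value.
\end{proof}

By (i), the discordant pairs in the treatment arm follow an ordinary logistic regression with coefficient $\alpha$, whatever $\lambda$ and the distribution of $U$. By (ii), the conditional distribution identifies neither $\beta$ nor $\delta(v)$ where $s(v)\neq0$. Part (iii) is the expansion (8) of \cite{B07}, with an explicit remainder.

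The negative statement concerns the conditional distribution only, which is how the introduction of \cite{B07} phrases it. It cannot be extended to the whole observable distribution, although the abstract of that paper may suggest so. Indeed, never-takers have the same distribution in both arms and can be subtracted out, as in \cite{IR,Abadie}:
\[
\E(D_y|v,Z=0)-\E[(1-X)D_y|v,Z=1]=\E(CD_y|v,Z=0).
\]
By (\ref{odds}), the ratio of these observable differences for $y=1$ and $y=0$ is $\exp[a(v,0)\tr\alpha+s(v)]$. Together with (i), this determines $s(v)$ and $\delta(v)$.

\section{Corrected conditional logistic estimator}\label{sec:corr}

We observe $n$ independent subjects from the model, whose true parameter is $\theta_0=(\alpha_0\tr,\beta_0\tr)\tr$.

\subsection{The estimator}

The method of \cite{B07} replaces $h(v)$ in Theorem \ref{th1}(iii) by a working model $\sigma(m(v)\tr\eta)$ for the probability of compliance, with $m$ known. We do not assume that this model is correct, nor that $C\ind U|V$. Define
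\[
\omega=\frac{Z}{p(Z=1|V)},\qquad
w_\eta=\begin{pmatrix}a(V,X)\\ (1-Z)\,\sigma(m(V)\tr\eta)\,b(V)\end{pmatrix},
\]
where the assignment probabilities are known. The steps are:
\begin{enumerate}
\item obtain $\hat\eta$ from the logistic regression of $X$ on $m(V)$ with weights $\omega$;
\item obtain $\hat\theta=(\hat\alpha\tr,\hat\beta\tr)\tr$ from the logistic regression of $Y_2$ on $w_{\hat\eta}$ with weights $D$.
\end{enumerate}
The estimate $\hat\delta(v)$ is obtained by substitution. With $\gamma=(\eta\tr,\theta\tr)\tr$, one subject contributes
\[
\psi(\gamma)=\begin{pmatrix}\omega\,[X-\sigma(m(V)\tr\eta)]\,m(V)\\ D\,[Y_2-\sigma(w_\eta\tr\theta)]\,w_\eta\end{pmatrix}
\]
to the two scores. Writing $\dot\psi=\partial\psi/\partial\gamma\tr$, the sandwich matrix is
\[
\hat\Sigma=\hat H^{-1}\hat K(\hat H^{-1})\tr,\qquad
\hat H=\sum_i\dot\psi_i(\hat\gamma),\qquad
\hat K=\sum_i\psi_i(\hat\gamma)\psi_i(\hat\gamma)\tr .
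\]
The small-sample adjustment of \cite{B07} applies only if one of the six discordant cells is empty. The probability of this tends to 0, so we may ignore it.

\subsection{Asymptotic properties}

The regularity conditions, which \cite{B07} leaves implicit, are the usual ones of rank and domination:
\begin{itemize}
\item[C1:] no non-trivial linear combination of the entries of $a(V,X)$ vanishes almost surely, and likewise for $b(V)$ and for $m(V)$;
\item[C2:] on each bounded set of values of $\gamma$, the supremum of $\|\psi(\gamma)\|^2+\|\dot\psi(\gamma)\|$ has finite mean.
\end{itemize}
C1 is necessary for the expected Hessians of the two steps to have full rank. For C2 it suffices that $\omega\, m(V)$ have finite second moments and that $a(V,X)$, $b(V)$ and $m(V)$ have finite third moments.

\begin{theorem}\label{th2}
Under the assumptions of Section \ref{sec:model}, C1 and C2, the equation $\E\psi(\gamma)=0$ has a unique solution $\gamma_*=(\eta_*\tr,\theta_*\tr)\tr$, whose blocks maximize the expected log-likelihoods of the two steps. With probability tending to 1 the estimator $\hat\gamma$ exists and is unique. Moreover:
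\begin{itemize}
\item[(i)] $\hat\gamma\convp\gamma_*$ and $\sqrt n(\hat\gamma-\gamma_*)\convd N(0,\Omega)$, where $\Omega$ is the limit in probability of $n\hat\Sigma$;
\item[(ii)] if $\beta_0=0$, then $\theta_*=\theta_0$ and $\hat\delta(v)$ is consistent, whatever the working model for compliance;
\item[(iii)] for every $\beta_0$, the conditional logistic estimator of $\alpha$ computed from the treatment arm is consistent. This requires only C1 for $a$ and $\E[ZD\|a(V,X)\|^2]<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
By positivity and C1, the regressors of each step are linearly independent on the event where its weight is positive. For the second step, if $Dw_\eta\tr\theta=0$ almost surely, then the treatment arm gives $\alpha=0$ and the control arm then gives $\beta=0$. Lemma \ref{lem1} of the Appendix, applied to $(\omega,m(V),X)$ and then to $(D,w_{\eta_*},Y_2)$, yields $\eta_*$ and $\theta_*$; its moment condition follows from $\E\omega=1$ and from C2 at $\eta=0$ and at $(\eta_*,0)$. It also shows that the block-triangular matrix $\E\dot\psi(\gamma_*)$ is invertible.

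Lemma \ref{lem2} now provides a root of the sample equations which satisfies (i) and at which $\hat H$ is invertible. At this root each of the two concave log-likelihoods is stationary, with a non-singular Hessian. The root is therefore the unique two-step estimator.

If $\beta_0=0$, Theorem \ref{th1}(i) gives $L(V,Z,X)=a(V,X)\tr\alpha_0=w_\eta\tr\theta_0$ for every $\eta$. The second block of $\psi(\eta_*,\theta_0)$ then has mean zero, so $\theta_*=\theta_0$ by uniqueness. Since $\delta(v)$ is linear in $\theta$, this proves (ii). For (iii), apply the two lemmas to the single regression $(ZD,a(V,X),Y_2)$, whose score has mean zero at $\alpha_0$ by Theorem \ref{th1}(i).
\end{proof}

In \cite{B07} the normal limit is printed without the centering, and with $\hat\Sigma/n$ in place of $n\hat\Sigma$; part (i) is the intended statement.

To see what happens when $\beta_0\neq0$, suppose that there are no covariates, $a(x)=(1-x,x)\tr$ and $b=m=1$. Both regressions are saturated, so that
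\[
\sigma(\eta_*)=\pi,\qquad \alpha_*=\alpha_0,\qquad
\beta_*=\pi^{-1}\log(1-q+qe^{\beta_0}).
\]
If $C\ind U$, Theorem \ref{th1}(iii) bounds the asymptotic bias of $\hat\delta$ by $\beta_0^2/(8\pi)$. The bias need not vanish. For constant $\lambda\rightarrow-\infty$, (\ref{bayes}) gives $q\rightarrow\pi$, and $\log(1-\pi+\pi e^{\beta_0})>\pi\beta_0$ by Jensen's inequality.

\section{Dealing with missing responses}\label{sec:miss}

Let $R_j$ indicate that $Y_j$ is observed. The extended model of \cite{B07} keeps A3 and A5 and assumes
\begin{gather*}
R_1\ind Y_1|(U,V),\qquad C\ind(Y_1,R_1)|(U,V),\qquad Z\ind(U,Y_1,R_1,C)|V,\\
Y_2\ind(Y_1,R_1,Z)|(U,V,C,X),\qquad R_2\ind(Y_1,R_1,Z,Y_2)|(U,V,C,X).
\end{gather*}
Positivity now also includes $p(R_1=R_2=1|V,C,Z)>0$. The estimator uses only complete pairs at the second step, which amounts to multiplying $D_0$ and $D_1$ by $R_1R_2$.

These assumptions make $Y_1$, $R_1$, $Y_2$ and $R_2$ mutually independent given $S$. Both expressions in (\ref{cells}) are therefore multiplied by the same factor
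\[
\rho(U,V,C,X)=p(R_1=1|U,V)\,p(R_2=1|U,V,C,X).
\]
Thus (\ref{odds}) and (\ref{key}) are unchanged, and (\ref{bayes}) holds with $\rho\kappa_r$ in place of $\kappa_r$. Keep $\rho$ fixed when $\beta$ or $\pi$ is varied. Then $\kappa_0/\kappa_s$ is still between 1 and $e^s$, and the proofs above apply as written. {\em Theorems \ref{th1} and \ref{th2} therefore hold with missing responses}, the correction factor being
\[
h(v)=\frac{\E[C\rho(U,V,C,0)\kappa_0|v]}{\E[\rho(U,V,C,0)\kappa_0|v]}.
\]

This factor equals $\pi(v)$ if $C\ind U|V$ and $\rho(u,v,c,0)$ does not depend on $c$. Section 5.2 of \cite{B07} omits the second condition, without which the equality can fail. For example, with constant $U$ and $V$, $\pi=1/2$ and $\rho=(1+C)/2$, we get $h=2/3$. Theorem \ref{th2} is not affected, as its proof does not use $h=\pi$.

\section{Discussion}\label{sec:disc}

The simplification comes from averaging the subject-specific odds ratio over the subjects with configuration $(1,0)$, instead of computing the probabilities of the two discordant configurations separately. The odds ratio $e^t$ takes one value in each group of the treatment arm and at most two values in the control arm. Consequently the latent distribution and the response mechanism affect the conditional likelihood only through the probability $q(v)$, and have no effect on it when $\beta=0$. We have not revisited the simulations or the data analysis of \cite{B07}.

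\section*{Appendix}

\subsection*{A1: Existence of the pseudo-true values}

\begin{lemma}\label{lem1}
Let $(W,G,Y)$ consist of a weight $W\geq0$, a vector $G$ and a binary $Y$. Suppose that $\E[W(1+\|G\|^2)]<\infty$, that $\E(WGG\tr)$ is positive definite, and that $P=p(Y=1|W,G)\in(0,1)$ when $W>0$. Then
\[
Q(\xi)=\E[W\log\sigma((2Y-1)G\tr\xi)]
\]
has a negative definite Hessian and exactly one stationary point, its maximizer.
\end{lemma}

\begin{proof}
The Hessian is $-\E[W\sigma(G\tr\xi)\sigma(-G\tr\xi)GG\tr]$, so $Q$ is strictly concave. Since $\log\sigma(r)\leq\min(r,0)$,
\[
Q(\xi)\leq-\E[W\min(P,1-P)\,|G\tr\xi|]\leq-c\|\xi\|,
\]
where $c>0$ is the minimum of the last expectation over the unit sphere. Hence the maximum is attained.
\end{proof}

\subsection*{A2: Normal limit and sandwich formula}

\begin{lemma}\label{lem2}
Let $\psi_1,\psi_2,\ldots$ be independent copies of a continuously differentiable random function $\psi$ satisfying C2. Suppose that $\E\psi(\gamma_*)=0$ and that $H=\E\dot\psi(\gamma_*)$ is invertible, and put $K=\E[\psi(\gamma_*)\psi(\gamma_*)\tr]$. With probability tending to 1, $\sum_i\psi_i$ has a root $\hat\gamma$ at which $\hat H$ is invertible, and
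\[
\sqrt n(\hat\gamma-\gamma_*)\convd N(0,H^{-1}K(H^{-1})\tr),\qquad
\hat H/n\convp H,\qquad \hat K/n\convp K.
\]
\end{lemma}

\begin{proof}
Let $\bar\psi$ be the sample mean of the $\psi_i$, $\bar H$ its derivative, and $B_r$ the closed ball of radius $r$ about $\gamma_*$. By dominated convergence, $\varepsilon_r=\E\sup_{B_r}\|\dot\psi(\gamma)-\dot\psi(\gamma_*)\|\rightarrow0$ as $r\rightarrow0$. By the law of large numbers,
\begin{equation}\label{unif}
\sup_{B_r}\|\bar H(\gamma)-H\|\leq\varepsilon_r+o_p(1).
\end{equation}
Fix $r$ with $\|H^{-1}\|\varepsilon_r<1/2$, and let $T(\gamma)=\gamma-H^{-1}\bar\psi(\gamma)$. The central limit theorem gives $T(\gamma_*)-\gamma_*=O_p(n^{-1/2})$. With probability tending to 1, therefore, $\|T(\gamma_*)-\gamma_*\|\leq r/2$, and the derivative $I-H^{-1}\bar H$ of $T$ has norm at most $1/2$ on $B_r$. On this event $\bar H$ is invertible on $B_r$, and $T$ is a contraction of $B_r$ into itself. Its fixed point $\hat\gamma$ is a root of $\bar\psi$, and
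\[
\|\hat\gamma-\gamma_*\|\leq2\|T(\gamma_*)-\gamma_*\|=O_p(n^{-1/2}).
\]
As (\ref{unif}) holds for arbitrarily small $r$, we get $\hat H/n\convp H$ and, integrating $\bar H$ along the segment from $\gamma_*$ to $\hat\gamma$,
\[
0=\bar\psi(\gamma_*)+[H+o_p(1)](\hat\gamma-\gamma_*).
\]
The normal limit follows from that of $\sqrt n\,\bar\psi(\gamma_*)$. The argument for (\ref{unif}), with $\psi\psi\tr$ in place of $\dot\psi$, gives $\hat K/n\convp K$.
\end{proof}

\end{document}
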